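\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{Data Secrecy of MDS Storage Codes\\ beyond the Minimum Repair Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $(n,k)$ MDS storage code whose nodes are repaired exactly from $d>k$ helpers, and an eavesdropper who reads $\ell_1$ nodes and watches the repair of $\ell_2$ others. For linear codes with the minimum repair bandwidth, the secrecy capacity is known and decays exponentially in $\ell_2$. This paper removes the assumption of minimum bandwidth. For linear codes and every bandwidth, we determine the capacity to within the size of $d-k+1$ nodes. This gives the exact limit of the secure fraction of the data as $k$ grows with $d-k$, $\ell_1$ and $\ell_2$ fixed. At any fixed bandwidth above the minimum, that limit decays only as $1/\ell_2$. We also find the linear capacity exactly at finite length when $d=n-1$, $\ell_1=0$ and the bandwidth exceeds an explicit threshold. For nonlinear codes we prove upper bounds that meet our constructions to within the same gap when the bandwidth is large, and at every bandwidth when $\ell_2\le d-k+1$.
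\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed storage system (DSS) built on a maximum distance separable (MDS) code keeps $k\alpha$ symbols on $n$ nodes of size $\alpha$, and any $k$ nodes suffice to read them. A failed node is rebuilt by downloading $\beta$ symbols from each of $d$ helpers. The download is larger than the node, so an eavesdropper who watches a repair learns more than one who reads a disk. We ask how many of the $k\alpha$ symbols can be kept perfectly secret from her.

Put $r=d-k+1$. Every MDS code needs $\beta\ge\alpha/r$ \cite{DGWWR}, and those with equality are called minimum storage regenerating (MSR) codes. Suppose that $\ell_1$ nodes are read and the repairs of $\ell_2$ others are watched. Goparaju, El Rouayheb, Calderbank and Poor \cite{GECP} proved that the secure file size of a linear exact-repair MSR code satisfies
\begin{equation}\label{eq:old}
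M^{(s)}\le (k-\ell_1-\ell_2)\left(1-\frac1r\right)^{\ell_2}\alpha .
\end{equation}
Their proof uses the interference alignment that is forced by $\beta=\alpha/r$. It does not apply to other MDS codes, such as those that spend extra bandwidth to reduce the node size \cite{Piggy,RTGE}.

One might expect a larger download to leak more, so that \eqref{eq:old} would hold for all MDS codes. It does not. Take $(n,k,d)=(22,20,21)$, $\ell_1=0$ and $\ell_2=10$. The right side of \eqref{eq:old} is less than $0.01\alpha$. We will see that the best linear MDS code stores exactly $\frac{440}{1351}\alpha\approx0.326\alpha$ secure symbols, using $\beta\approx0.86\alpha$.

\paragraph*{Contribution}
We extend \eqref{eq:old} to MDS codes with any repair bandwidth.
\begin{itemize}
\item For linear codes, the capacity is within $r\alpha$ of $(k-\ell_1)\Psi(\beta/\alpha)\alpha$, where $\Psi$ is the value of a moment problem on $[0,1]$ (Theorem~\ref{thm:main}). The gap does not depend on $n$, $k$, $\ell_1$, $\ell_2$ or $\beta$.
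\item At $\beta=\alpha/r$ we have $\Psi=(1-1/r)^{\ell_2}$. For any larger fixed ratio $\beta/\alpha$, we have $\Psi\sim(r-\alpha/\beta)/(e\ell_2)$ as $\ell_2$ grows. Extra bandwidth increases $\Psi$ if and only if $\ell_2>r$ (Proposition~\ref{prop:psi}).
\item For linear codes and $\ell_1=0$, we give an upper bound that is attained at every finite length when $d=n-1$ and the bandwidth is large enough (Theorem~\ref{thm:exact}).
\item Without linearity, we prove a bound that reduces to \eqref{eq:old} at the minimum bandwidth, and bounds that match our constructions in the ranges given in and after Theorem~\ref{thm:nonlinear}.
\end{itemize}

\paragraph*{Related work}
Pawar et al.\ \cite{PRK} introduced secrecy under repair, and Shah et al.\ \cite{SRK} introduced the two kinds of compromised nodes. Rawat et al.\ \cite{RKSV} proved \eqref{eq:old} for $d=n-1$ and $\ell_2\le2$, and gave codes that meet it when $d=n-1$ and only systematic repairs are watched. After \cite{GECP}, the bound was attained for the repair of all nodes by Rawat \cite{Rawat} for $d=n-1$, and by Rameshwar and Kashyap \cite{RK} for all $d$. Refinements and results on nonlinear MSR codes appear in \cite{HPX,GEC}. These results on \eqref{eq:old} all assume $\beta=\alpha/r$. A second line of work \cite{TACB,SLTS,YLSY,EKM} lets $\beta$ vary but does not require the code to be MDS. To our knowledge, the secrecy capacity of MDS codes with $\beta>\alpha/r$ has not been determined before.

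Several tools are borrowed. The chain of subspaces in Lemma~\ref{lem:main} is a Harder--Narasimhan filtration \cite{HN}. Our codes index symbols by sets of nodes, as layered codes do \cite{Layered}, and let symbols of one layer enter the checks of another, as in piggybacking \cite{Piggy} and cascade codes \cite{EM}. The code for Theorem~\ref{thm:exact} takes its layer multiplicities from \cite{EM} and adds one layer to become MDS. Theorem~\ref{thm:exact} and Theorem~\ref{thm:nonlinear}(b) use two recent converses of Tian for codes without secrecy \cite{TianLin,TianAll}. Theorem~\ref{thm:main} uses neither.

\paragraph*{Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the results. Section~\ref{sec:intuition} explains why a larger download can help. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Setting}\label{sec:model}

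\subsection{System Model}
Fix $n>d>k\ge2$ and write
\[
N=d+1,\qquad r=d-k+1,\qquad s=r-1,\qquad [m]=\{1,\dots,m\}.
\]
(If $d=k$, a single repair reveals everything.) An MDS code is a set $\cC\subseteq(\F^\alpha)^n$, with $\F$ a finite field, whose projection on any $k$ blocks is a bijection onto $(\F^\alpha)^k$. The DSS stores a uniformly distributed codeword $W=(W_1,\dots,W_n)$, with $W_i$ on node $i$. Entropies are in base $|\F|$.

Any node $j$ can be repaired exactly from any $d$ other nodes. Helper $i$ sends a function $S_i^j\in\F^\beta$ of $W_i$, which may depend on the helper set. The code is \emph{linear} if $\cC$ is a subspace and $S_i^j=V_{i,j}W_i$ for matrices $V_{i,j}$. As in \cite{GECP}, we also write $V_{i,j}$ for the row space. A set in a subscript or superscript denotes the corresponding tuple of variables, and $S^{\cE}$ denotes all messages sent to the nodes in $\cE$.

\subsection{Eavesdropper Model}
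The eavesdropper Eve knows the code and picks disjoint sets $\cE_s,\cE_d\subseteq[n]$ of sizes $\ell_1$ and $\ell_2$. She sees $W_{\cE_s}$, and she sees $S^{\cE_d}$ for all helper sets. We assume that $\ell_2\ge1$ and $\ell:=\ell_1+\ell_2<k$.

In \cite{GECP}, only the nodes in $[k]$ have to be repaired, and $\cE_d\subseteq[k]$. We call this the \emph{systematic model}. Theorem~\ref{thm:main} and Theorem~\ref{thm:nonlinear}(a) hold in both models. The other upper bounds use the repair of all nodes.

\subsection{Secrecy Capacity}
A secure file is a uniformly distributed function $U$ of $W$ such that $I(U;W_{\cE_s},S^{\cE_d})=0$ for every choice of Eve. Its size is $M^{(s)}=H(U)$. For $1/r\le b\le1$, let $C_s(b)$ be the supremum of $M^{(s)}/\alpha$ over all linear MDS codes with $\beta\le b\alpha$, with any field and any $\alpha$. Let $C_s^*(b)\ge C_s(b)$ be the same supremum over all MDS codes. The value $b=1$ places no limit on the bandwidth.

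\section{Main Results}\label{sec:results}
The key to \eqref{eq:old} is that the messages sent by one helper to $m$ nodes leave at most a fraction $(1-1/r)^m$ of its contents unseen. Our first result is a version of this statement for any bandwidth. The constant $1/r$ becomes a random variable, and the same variable serves for all $m$.

\begin{lemma}\label{lem:main}
Consider a linear MDS code in which each node $j\in[k]$ is repaired from $[N]\setminus\{j\}$. For $1\le m<k$, let $D_m$ be the average of $\dim\sum_{j\in\cA}V_{i,j}$ over all $i\in[k]$ and all $m$-sets $\cA\subseteq[k]\setminus\{i\}$. There is a random variable $\tau\in[0,1]$ with $\E\tau=1/r$ such that
\begin{equation}\label{eq:lemma}
\left(1-\frac1k\right)^m(\alpha-D_m)\le r\alpha\,\E\left[\tau(1-\tau)^m\right]\qquad(1\le m<k).
\end{equation}
\end{lemma}

The case $m=1$ bounds $\E\tau^2$ in terms of the bandwidth, and the case $m=\ell_2$ bounds the secure file size. This leads to the function
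\begin{equation}\label{eq:psi}
\Psi(b)=\max\left\{r\,\E\left[\tau(1-\tau)^{\ell_2}\right]:\ \E\tau=\frac1r,\ \E\tau^2\le\frac br\right\},
\end{equation}
where the maximum is over random variables $\tau\in[0,1]$. Our main theorem says that $\Psi$ governs the capacity.

\begin{theorem}\label{thm:main}
For all $n>d>k$, all $\ell_1\ge0$ and $\ell_2\ge1$ with $\ell_1+\ell_2<k$, and all $b\in[1/r,1]$, the secrecy capacity of linear MDS codes satisfies
\[
\bigl|C_s(b)-(k-\ell_1)\Psi(b)\bigr|\le r .
\]
In particular, $C_s(b)/k\to\Psi(b)$ as $k\to\infty$ with $r,\ell_1,\ell_2$ fixed. The lower bound holds for codes whose helpers send stored symbols without any computation.
\end{theorem}

The next proposition describes $\Psi$. Put
\[
\tau_0=\frac1{\max(r,\ell_2)},\qquad \psi^*=s\,\tau_0(1-\tau_0)^{\ell_2-1}.
\]

\begin{proposition}\label{prop:psi}
The following hold on $[1/r,1]$.
\begin{itemize}
\item[(a)] $\Psi$ is concave, nondecreasing and $r$-Lipschitz, and $\Psi(1/r)=(1-1/r)^{\ell_2}$.
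\item[(b)] $\Psi(b)=\psi^*$ for $b\ge1-s\tau_0$. If $\ell_2\le r$, then $\Psi$ is constant. If $\ell_2>r$, then $\Psi(b)>\Psi(1/r)$ for every $b>1/r$.
\item[(c)] For fixed $r$ and $b$, we have $\ell_2\Psi(b)\to(r-1/b)/e$ as $\ell_2\to\infty$.
\end{itemize}
\end{proposition}

When the bandwidth is large and $\ell_1=0$, the gap in Theorem~\ref{thm:main} can be closed for $d=n-1$. For integers $\kappa,\mu\ge0$ define
\begin{equation}\label{eq:AF}
A^\kappa_\mu=\sum_{q=0}^{\mu}\binom\kappa q s^{\mu-q}=[x^\mu]\frac{(1+x)^\kappa}{1-sx},
\qquad
F^\kappa_\mu=\kappa A^\kappa_\mu-\binom\kappa{\mu+1},
\end{equation}
and $A^\kappa_{-1}=0$. These are the node size and the file size of a cascade code \cite{EM}.

\begin{theorem}\label{thm:exact}
Let $\ell_1=0$ and $2\le\ell<k$. For every $n>d>k$ and every $b$, linear MDS codes satisfy
\begin{equation}\label{eq:exact}
C_s(b)\le\max_{1\le\mu\le k-\ell}\ \frac{s\,F^{k-\ell}_\mu}{A^k_{\mu+1}} .
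\end{equation}
Equality holds if $d=n-1$ and $b\ge1-sA^{k-1}_\mu/A^k_{\mu+1}$ for a maximizing $\mu$.
\end{theorem}

The term $\mu=k-\ell$ in \eqref{eq:exact} is strictly larger than $(k-\ell)(1-1/r)^\ell$, because $F^{k-\ell}_{k-\ell}=(k-\ell)r^{k-\ell}$ and $s^{\ell-1}A^k_{k-\ell+1}<r^k$. So for $d=n-1$, $\ell_1=0$ and $\ell_2\ge2$, an MSR code is never the most secure linear MDS code.

The last theorem drops linearity.

\begin{theorem}\label{thm:nonlinear}
For arbitrary MDS codes and every $b\in[1/r,1]$:
\begin{itemize}
\item[(a)] $C_s^*(b)\le(k-\ell)\left[(1-1/r)^{\ell_2}+(\ell_2-1)(rb-1)\right]$.
\item[(b)] $C_s^*(b)\le(k-\ell_1-1)\,\psi^*$.
\item[(c)] Let $\ell_1=0$, $\ell\ge2$ and $\kappa=k-\ell$. If $\ell(\ell-1)\ge d(\kappa-1)(\kappa+2s)$, then $C_s^*(b)\le sF^\kappa_1/A^k_2$, so Theorem~\ref{thm:exact} also holds for $C_s^*$.
\end{itemize}
\end{theorem}

At $b=1/r$, part (a) gives \eqref{eq:old}. By part (b), the estimate of Theorem~\ref{thm:main} holds for $C_s^*$ whenever $b\ge1-s\tau_0$, which is every $b$ if $\ell_2\le r$. The condition in part (c) always holds when $\ell=k-1$.

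\section{Some Intuition}\label{sec:intuition}
Let $d=n-1$, so that the code has $r\alpha$ parity checks. Suppose that a check serves in the repair of a fraction $\tau$ of the nodes, and that each of these nodes holds one symbol belonging to it. Averaging over the checks, a node stores $r\alpha\,\E\tau$ symbols and a helper sends about $r\alpha\,\E\tau^2$. A check escapes $\ell_2$ repairs with probability about $(1-\tau)^{\ell_2}$. These are the three quantities in \eqref{eq:psi}.

The MDS property fixes the mean of $\tau$, and the bandwidth limits its variance. At the minimum bandwidth the variance is zero, so all symbols are equally exposed. With more bandwidth, some checks can serve many repairs while others serve only a fraction $1/\ell_2$ of them. Eve sees nearly all symbols of the first kind, but she misses about $1/e$ of the second kind.

As an example, take $(n,k,d)=(5,3,4)$, $\ell_1=0$ and $\ell_2=2$. Node $i$ holds three symbols labelled $[5]$, and one symbol labelled $\{i,j\}$ for each $j\ne i$, so $\alpha=7$. There are $14$ checks: three labelled $[5]$, one for each pair, and one labelled $\emptyset$. Each check is a generic combination of the symbols whose labels contain its own. Node $j$ is repaired from the symbols whose labels contain $j$, so $\beta=4$. If Eve watches nodes $1$ and $2$, she misses the six symbols labelled by pairs in $\{3,4,5\}$. They occur in only four checks, so two dimensions stay hidden. This gives $M^{(s)}/\alpha=2/7$, whereas \eqref{eq:old} gives $1/4$.

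A general linear code has no such labels. The proof of Lemma~\ref{lem:main} recovers the distribution of $\tau$ from a chain of subspaces of the syndrome space.

\section{Proofs}\label{sec:proofs}
In all upper bounds we keep only the nodes in $[N]$ and repair each from the other $d$. This can only reduce what Eve sees. Let $\cR$ be any $k-\ell$ nodes outside $\cE_d$, and let $\cE_s$ be disjoint from both sets. Since $S^{\cE_d}$ determines $W_{\cE_d}$, secrecy and the MDS property give the standard bound \cite{RKSV}
\begin{equation}\label{eq:basic}
M^{(s)}\le H(W\mid W_{\cE_s},S^{\cE_d})\le\sum_{i\in\cR}H(W_i\mid S^{\cE_d})\le\sum_{i\in\cR}H(W_i\mid S_i^{\cE_d}).
\end{equation}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:main}]
Let $X=(\F^\alpha)^N/\cC$ be the syndrome space, of dimension $r\alpha$. The $i$th block embeds in $X$; call its image $Y_i$. A linear function that is determined by other linear functions is a linear function of them. Hence, for each $j\in[k]$, there are matrices $G_{i,j}$ such that
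\[
\phi_j(w)=w_j-\sum_{i\ne j}G_{i,j}V_{i,j}w_i
\]
vanishes on $\cC$. We regard $\phi_j$ as a map on $X$, with kernel $K_j$. It is injective on $Y_j$, and for $i\notin\cA$,
\begin{equation}\label{eq:kernel}
\alpha-\dim\sum_{j\in\cA}V_{i,j}\le\dim\Bigl(Y_i\cap\bigcap_{j\in\cA}K_j\Bigr).
\end{equation}
Below, $i,j,j_1,j_2,\dots$ are independent and uniform on $[k]$.

\emph{The filtration.} For a subspace $Y\subseteq X$, put $\rho(Y)=\E_j\dim\phi_j(Y)$. We have $\phi_j(Y+Z)=\phi_j(Y)+\phi_j(Z)$ and $\phi_j(Y\cap Z)\subseteq\phi_j(Y)\cap\phi_j(Z)$. Therefore
\begin{equation}\label{eq:submod}
\rho(Y+Z)+\rho(Y\cap Z)\le\rho(Y)+\rho(Z).
\end{equation}
Start from $X_0=0$. As long as $X_{t-1}\ne X$, choose $X_t\supsetneq X_{t-1}$ to minimize
\[
\tau_t=\frac{\rho(X_t)-\rho(X_{t-1})}{n_t},\qquad n_t=\dim X_t-\dim X_{t-1}.
\]
Each $\tau_t$ lies in $[0,1]$. Also $\tau_{t+1}\ge\tau_t$, because $X_{t+1}$ was a candidate at step $t$. Pick $t$ with probability $n_t/(r\alpha)$ and put $\tau=\tau_t$. Then $r\alpha\,\E\tau=\rho(X)=\alpha$.

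\emph{One repair.} For a subspace $Y$, let $y_t(Y)=\dim(Y\cap X_t)-\dim(Y\cap X_{t-1})$. By \eqref{eq:submod} and the minimality of $\tau_t$,
\[
\rho(Y\cap X_t)-\rho(Y\cap X_{t-1})\ge\rho\bigl((Y\cap X_t)+X_{t-1}\bigr)-\rho(X_{t-1})\ge\tau_t\,y_t(Y).
\]
Summing these inequalities and using rank--nullity, we get for every $t$
\begin{equation}\label{eq:partial1}
\E_j\sum_{u\le t}y_u(Y\cap K_j)=\dim(Y\cap X_t)-\rho(Y\cap X_t)\le\sum_{u\le t}(1-\tau_u)\,y_u(Y).
\end{equation}
Since $\phi_i$ is injective on $Y_i$, we also have
\begin{equation}\label{eq:partial2}
\E_i\sum_{u\le t}y_u(Y_i)=\E_i\dim(Y_i\cap X_t)\le\rho(X_t)=\sum_{u\le t}\tau_un_u .
\end{equation}

\emph{Iteration.} Let $\Phi_m(Y)=\sum_t(1-\tau_t)^my_t(Y)$, so that $\Phi_0(Y)=\dim Y$. The weights $(1-\tau_t)^m$ are nonnegative and nonincreasing in $t$. Summation by parts therefore turns \eqref{eq:partial1} and \eqref{eq:partial2} into
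\[
\E_j\Phi_m(Y\cap K_j)\le\Phi_{m+1}(Y),\qquad \E_i\Phi_m(Y_i)\le r\alpha\,\E[\tau(1-\tau)^m].
\]
Applying the first inequality $m$ times and then the second gives
\[
\E\dim(Y_i\cap K_{j_1}\cap\dots\cap K_{j_m})\le r\alpha\,\E[\tau(1-\tau)^m].
\]
With probability $(1-1/k)^m$, the set $\cA=\{j_1,\dots,j_m\}$ avoids $i$. Given this event and the size $m'\le m$ of $\cA$, the pair $(i,\cA)$ is uniform. By \eqref{eq:kernel}, the conditional mean of the dimension is at least $\alpha-D_{m'}\ge\alpha-D_m$. This proves \eqref{eq:lemma}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:psi}]
(a) Monotonicity is clear, and concavity follows by mixing distributions. At $b=1/r$ the variance of $\tau$ is zero, which gives the value of $\Psi(1/r)$.

Let $h(x)=(1-x)^{\ell_2}$ and $c=1/r$. Write $h(x)=h(c)+h'(c)(x-c)+q(x)(x-c)^2$, where
\[
q(x)=\int_0^1(1-u)\,h''\bigl(c+u(x-c)\bigr)\,du .
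\]
Since $h''$ is nonincreasing, $q(x)\le q(0)=(1-h(c)+ch'(c))/c^2\le r^2$. Since $h$ is decreasing, $\E[\tau h(\tau)]\le\E\tau\,\E h(\tau)$. Every feasible $\tau$ thus satisfies
\[
r\,\E[\tau h(\tau)]\le\E h(\tau)\le h(c)+r^2\operatorname{Var}\tau\le\Psi(1/r)+r(b-1/r).
\]
By concavity, every difference quotient of $\Psi$ is at most $r$.

(b) Let $f(x)=x(1-x)^{\ell_2-1}$. The function $\bar f(x)=f(\min(x,1/\ell_2))$ is concave, nondecreasing and at least $f$. Let $\E'$ denote expectation under the law of $\tau$ reweighted by the density $r(1-\tau)/s$. Then $\E'\tau=(r/s)\E[\tau-\tau^2]\le1/r$. By Jensen's inequality,
\[
r\,\E[\tau h(\tau)]=s\,\E'f(\tau)\le s\bar f(1/r)=\psi^* .
\]
The law on $\{\tau_0,1\}$ with mean $1/r$ attains equality, and it has $r\E\tau^2=1-s\tau_0$. If $\ell_2\le r$, then $1-s\tau_0=1/r$, so $\Psi$ is constant. If $\ell_2>r$, then $\psi^*=sf(1/\ell_2)>sf(1/r)=\Psi(1/r)$, and concavity gives the last claim.

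(c) For $\ell_2>r$, the law on $\{1/\ell_2,b\}$ with mean $1/r$ is feasible, because $\tau^2\le b\tau$. It puts mass at least $1-1/(rb)$ on $1/\ell_2$. Hence $\ell_2\Psi(b)\ge(r-1/b)(1-1/\ell_2)^{\ell_2}$.

Conversely, fix $0<\delta<1/r$. By Cauchy--Schwarz, every feasible $\tau$ has $\Pr(\tau>\delta)\ge(1-r\delta)^2/(rb)$. Since $\ell_2\,xh(x)\le1/e$,
\[
\ell_2\Psi(b)\le\frac re\left(1-\frac{(1-r\delta)^2}{rb}\right)+r\ell_2(1-\delta)^{\ell_2}.
\]
Let $\ell_2\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\medskip
Both of our constructions come from the next lemma. An \emph{up-set} is a family of subsets of $[n]$ that is closed under taking supersets.

\begin{lemma}\label{lem:code}
For $T\subseteq[n]$, let $\lambda(T)$ be nonnegative integers that depend only on $|T|$ and are not all zero. Suppose that for every $r$-set $\cP$ and every up-set $\cU$,
\begin{equation}\label{eq:hall}
\sum_{T\in\cU}\lambda(T)\bigl(|T\cap\cP|-1\bigr)\ge0,
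\end{equation}
with equality when $\cU$ consists of all subsets. If $n>d+1$, suppose also that there are nonnegative integers $\lambda'(T)$ with
\begin{equation}\label{eq:extra}
\lambda'(T)+\lambda'(T\setminus\{i\})=\lambda(T)\qquad\text{whenever }i\in T.
\end{equation}
Then over a large enough field there is a linear MDS code with $\alpha=\sum_{T\ni1}\lambda(T)$ and $\beta=\sum_{T\ni1,2}\lambda(T)$ whose helpers send stored symbols. It holds a secure file of size at least
\begin{equation}\label{eq:size}
(N-\ell)\sum_{T\ni n,\ T\cap[\ell_2]=\emptyset}\lambda(T)\ -\sum_{T\cap[\ell_2]=\emptyset}\lambda(T).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Node $i$ holds $\lambda(T)$ symbols labelled $T$ for each $T\ni i$. There are $\lambda(T)$ \emph{base checks} labelled $T$ for each $T$. By the equality case of \eqref{eq:hall}, they number $r\alpha$. There are also $n-N$ \emph{extra families}, each with $\lambda'(T)$ checks labelled $T$. By \eqref{eq:extra}, each family has $\alpha$ checks, so there are $(n-k)\alpha$ checks in all.

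Call a check and a symbol \emph{adjacent} if the label of the check is contained in the label of the symbol. Form the parity-check matrix with a separate indeterminate at each adjacent pair and zeros elsewhere. A square submatrix has a nonzero determinant if its rows and columns have a perfect matching by adjacent pairs. We use three matchings.
\begin{enumerate}
\item The base checks match the symbols of any $r$ nodes $\cP$. Indeed, a set of base checks whose labels generate the up-set $\cU$ has at most $\sum_{T\in\cU}\lambda(T)$ members and exactly $\sum_{T\in\cU}\lambda(T)|T\cap\cP|$ neighbours on $\cP$. So \eqref{eq:hall} gives Hall's condition.
\item The base checks whose labels contain $j$ match the symbols of node $j$, label for label.
\item By \eqref{eq:extra}, an extra family matches the symbols of any node $i$ through $T\mapsto T\cup\{i\}$. For $j\ne i$, this matching preserves whether a label contains $j$.
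\end{enumerate}

By 1) and 3), the columns of any $n-k$ nodes form a nonsingular matrix. This is the MDS property.

Now let node $j$ fail, and let $\cQ$ be the $n-N$ surviving nodes that do not help. Each helper sends its $\beta$ symbols whose labels contain $j$. A check whose label contains $j$ involves only symbols whose labels contain $j$. The unknowns in these checks are therefore the symbols of node $j$ and the symbols on $\cQ$ whose labels contain $j$. By 2) and 3), they form a nonsingular square system, so node $j$ is recovered. Over a large field, we can give values to the indeterminates that keep all these finitely many determinants nonzero.

Let $a$ be the first sum in \eqref{eq:size} and $a'$ the second. Eve misses the $(n-\ell)a$ symbols that lie outside $\cE_s$ and have labels disjoint from $\cE_d$. They occur only in checks whose labels are disjoint from $\cE_d$. There are $a'$ such base checks, and by 3) there are $a$ in each extra family. So the codewords on which Eve's view is zero form a subspace of dimension at least
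\[
(n-\ell)a-a'-(n-N)a=(N-\ell)a-a'=:M .
\]
Assume $M>0$, as there is nothing to prove otherwise. We finish by coset coding \cite{OW}. Eve has finitely many choices, so over a large field some linear map $\sigma:\cC\to\F^M$ is onto on each of these subspaces. Put $U=\sigma(W)$. Given Eve's view, $W$ is uniform on a coset of her subspace, so $U$ is still uniform.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Take $\tau$ from Lemma~\ref{lem:main}. Since $D_1\le b\alpha$, the case $m=1$ of \eqref{eq:lemma} gives
\[
r\,\E\tau^2\le b':=b+(1-b)/k .
\]
Average \eqref{eq:basic} over all partitions of $[k]$ into $\cE_s$, $\cE_d$ and $\cR$, and use the case $m=\ell_2$. This gives
\[
\frac{M^{(s)}}\alpha\le(k-\ell)\frac{\alpha-D_{\ell_2}}\alpha\le(k-\ell)\left(1-\frac1k\right)^{-\ell_2}\Psi(b')\le(k-\ell_1)\Psi(b').
\]
The last step uses $(1-1/k)^{\ell_2}\ge1-\ell_2/k\ge(k-\ell)/(k-\ell_1)$. By Proposition~\ref{prop:psi}(a), $\Psi(b')\le\Psi(b)+r/k$, which proves the upper bound. Only repairs of nodes in $[k]$ were used.

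\emph{Lower bound.} Let $\tau$ be feasible in \eqref{eq:psi}, with finitely many values and with all values and probabilities rational. Such laws come arbitrarily close to $\Psi(b)$. This is clear for $b=1/r$. For $b>1/r$, contract an optimal $\tau$ slightly towards its mean, approximate the result by a rational law, and translate that law to restore the mean.

Choose an integer $L>0$ that clears all denominators in
\[
\lambda(T)=L\,\E\bigl[\tau^{|T|}(1-\tau)^{n-|T|}\bigr],\qquad
\lambda'(T)=L\,\E\bigl[\tau^{|T|+1}(1-\tau)^{n-|T|}\bigr].
\]
Then \eqref{eq:extra} holds. Moreover, $\lambda/L$ is the law of a random set $T$ which, given $\tau$, contains each node independently with probability $\tau$. For an up-set $\cU$, let $p(\tau)=\Pr(T\in\cU\mid\tau)$. This function is nondecreasing, and $\Pr(T\in\cU\mid\tau,\ i\in T)\ge p(\tau)$. Hence
\[
\Pr(i\in T,\ T\in\cU)\ge\E[\tau p(\tau)]\ge\E\tau\,\E p(\tau)=\frac1r\Pr(T\in\cU).
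\]
Summing over $i\in\cP$ gives \eqref{eq:hall}, with equality when $\cU$ consists of all subsets.

Lemma~\ref{lem:code} now gives a code with $\alpha=L/r$, with $\beta=L\,\E\tau^2\le b\alpha$, and with
\begin{equation}\label{eq:lower}
\frac{M^{(s)}}\alpha\ge r\,\E\left[\bigl((N-\ell)\tau-1\bigr)(1-\tau)^{\ell_2}\right].
\end{equation}
We have $N-\ell\ge(k-\ell_1)-\ell_2$ and $(1+\ell_2\tau)(1-\tau)^{\ell_2}\le1$. So the right side is at least $(k-\ell_1)\,r\,\E[\tau(1-\tau)^{\ell_2}]-r$.
\end{IEEEproof}

For the constant $\tau=1/r$, the bound \eqref{eq:lower} meets \eqref{eq:old} exactly. This special case recovers the achievability results of \cite{Rawat,RK}.

\medskip
The remaining upper bounds follow the code as Eve watches one repair after another. For any MDS code and $0\le j<k$, let $M_j$, $\alpha_j$ and $\beta_j$ be the averages of
\[
H(W\mid S^{\cE}),\qquad H(W_i\mid S^{\cE}),\qquad H(S_i^m\mid S^{\cE}),
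\]
respectively, over all $j$-sets $\cE\subseteq[N]$ and distinct $i,m\in[N]\setminus\cE$. Define the remaining redundancy
\[
R_j=(N-j)\alpha_j-M_j .
\]
Given $S^{\cE}$, the nodes of $\cE$ are constant. The other $N-j$ nodes form an exact-repair code, not necessarily MDS, in which any $k-j$ nodes determine the rest.

Conditioning on $S_i^m$ lowers $H(W_i\mid S^{\cE})$ by $H(S_i^m\mid S^{\cE})$, so $\alpha_{j+1}\le\alpha_j-\beta_j$. Also, $M_j-M_{j+1}$ is the average of $H(S^m\mid S^{\cE})$, which is at most $(N-j-1)\beta_j$. Combining these two facts with $R_0=r\alpha$ and $\alpha_0=\alpha$, we obtain
\begin{equation}\label{eq:step}
\alpha_{j+1}\le\alpha_j-\beta_j,\qquad R_{j+1}\le R_j-\alpha_j,\qquad R_1\le s\alpha .
\end{equation}

We use two results of Tian. Neither assumes the MDS property.

\begin{fact}[{\cite[Theorem 1]{TianLin}}]\label{fact:lin}
Let $\kappa\ge2$ and $0\le\mu\le\kappa-1$. There are constants $x>0$ and $y\ge0$, depending only on $\kappa,s,\mu$, with the following properties. Consider a linear exact-repair code on $\kappa+s+1$ nodes of size $\alpha'$. Suppose that any $\kappa$ nodes determine the file of size $M'$, and that a repair takes $\beta'$ symbols from each other node. Then
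\[
\beta'\ge xM'-y\alpha' .
\]
Equality holds for $(\alpha',\beta',M')=(A^\kappa_\nu,A^{\kappa-1}_{\nu-1},F^\kappa_\nu)$ with $\nu\in\{\mu,\mu+1\}$. (The case $\mu=0$ is the cut-set bound $M'\le F_1^\kappa\beta'$.)
\end{fact}

\begin{fact}[{\cite[Theorem 1 and Section 4.3]{TianAll}}]\label{fact:all}
Let $\nu\ge2$ nodes have any joint distribution, and let each node be a function of messages computed by the other $\nu-1$. Let $\alpha'$ be the average entropy of a node, $\beta'$ the average entropy of a message, and $M'$ the joint entropy of the nodes. Then for $p=1,\dots,\nu-1$,
\[
\nu(\nu-1)\beta'+p(p-1)\nu\alpha'\ge p(p+1)M' .
\]
\end{fact}

We also need some identities. From \eqref{eq:AF} we have $A^{\kappa+1}_{\mu+1}=A^\kappa_{\mu+1}+A^\kappa_\mu$ and $A^\kappa_{\mu+1}=sA^\kappa_\mu+\binom\kappa{\mu+1}$. These imply
\begin{equation}\label{eq:ident}
A^{\kappa+1}_{\mu+1}+F^\kappa_\mu=(\kappa+r)A^\kappa_\mu,\qquad
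F^\kappa_\mu-F^{\kappa-1}_\mu=(\kappa+s)A^{\kappa-1}_{\mu-1}.
\end{equation}
Note that $F^\kappa_0=F^0_\mu=0$, so $F^\kappa_\mu>0$ for $\kappa,\mu\ge1$.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
\emph{A linear recursion.} Fix $1\le j<\ell$. For each $j$-set $\cE$, take the subcode on which $S^{\cE}=0$. In the repair of a node $m\notin\cE$, keep only a basis of the downloaded symbols, viewed as linear forms on this subcode. That leaves $H(S^m\mid S^{\cE})$ symbols in total.

Take the direct sum of these subcodes over all $\cE$ and all numberings of the remaining nodes. The result is a linear code as in Fact~\ref{fact:lin}, with $\kappa=k-j$. Its node size, message size and file size are proportional to
\[
\alpha_j,\qquad \frac{M_j-M_{j+1}}{d-j},\qquad M_j .
\]
For each integer $z\in[0,k-\ell]$, Fact~\ref{fact:lin} with $\mu=z$ therefore gives
\[
M_{j+1}\le M_j-(d-j)(xM_j-y\alpha_j).
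\]
(This is trivially true if $M_j=0$.) Substitute $\alpha_j=(R_j+M_j)/(N-j)$ here and in the second inequality of \eqref{eq:step}. We obtain a $2\times2$ matrix $B_j(z)$ such that, entry by entry,
\begin{equation}\label{eq:rec}
\begin{pmatrix}R_{j+1}\\M_{j+1}\end{pmatrix}\le B_j(z)\begin{pmatrix}R_j\\M_j\end{pmatrix}.
\end{equation}
Its first row is $\bigl(1-\frac1{N-j},\,-\frac1{N-j}\bigr)$, and its first column is nonnegative because $y\ge0$. Extend $B_j(z)$ to real $z\in[0,k-\ell]$ by linear interpolation. These properties and \eqref{eq:rec} persist.

Let $p_j^\mu=(A^{k-j+1}_{\mu+1},F^{k-j}_\mu)^{\mathsf T}$. By \eqref{eq:ident} and the equality cases in Fact~\ref{fact:lin}, $B_j(z)p_j^\mu=p_{j+1}^\mu$ for every integer $\mu\in[z,z+1]$. Define continuous functions of $z$ by
\[
(u_\ell,v_\ell)=(0,1),\qquad (u_j,v_j)=(u_{j+1},v_{j+1})B_j(z).
\]
Then
\begin{equation}\label{eq:mode}
u_jA^{k-j+1}_{\mu+1}+v_jF^{k-j}_\mu=F^{k-\ell}_\mu\qquad\text{for every integer }\mu\in[z,z+1].
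\end{equation}
We look for a $z$ at which all $u_j$ and $v_j$ are nonnegative and $v_1=0$.

\emph{Choice of $z$.} At $z=0$, equation \eqref{eq:mode} with $\mu=0$ gives $u_j=0$. With $\mu=1$ it then gives $v_j>0$ for all $j$.

At $z=k-\ell$, we have
\[
u_1+v_1\frac{F^{k-1}_\mu}{A^k_{\mu+1}}=\frac{F^{k-\ell}_\mu}{A^k_{\mu+1}}\qquad(\mu=z,\ z+1).
\]
The right side is strictly smaller at $\mu=z+1$. Indeed, $F^{k-\ell}_{z+1}=sF^{k-\ell}_z$, while $A^k_{z+2}>sA^k_{z+1}$ because $z+2\le k$. On the left, \eqref{eq:ident} gives
\[
\frac{F^{k-1}_\mu}{A^k_{\mu+1}}=\frac dk\cdot\frac{\sum_{q\le\mu+1}q\binom kqs^{-q}}{\sum_{q\le\mu+1}\binom kqs^{-q}}-1,
\]
which is nondecreasing in $\mu$. Hence $v_1<0$ at $z=k-\ell$.

It follows that there is a least $z>0$ at which some $v_j$ vanishes. Fix this $z$ and let $\mu=\lceil z\rceil$. All $v_j$ are nonnegative. So are all $u_j$, by downward induction on $j$, since the first columns are nonnegative.

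Suppose that $v_j=0$ for some $j\ge2$. Then $u_j>0$ by \eqref{eq:mode}, and so $v_{j-1}=-u_j/(N-j+1)<0$, a contradiction. Thus $v_1=0$, and \eqref{eq:mode} gives $u_1=F^{k-\ell}_\mu/A^k_{\mu+1}$. Multiplying \eqref{eq:rec} by the nonnegative vectors $(u_{j+1},v_{j+1})$ and chaining the results, we get
\[
M^{(s)}\le M_\ell\le u_1R_1\le\frac{sF^{k-\ell}_\mu}{A^k_{\mu+1}}\,\alpha .
\]
This proves \eqref{eq:exact}.

\emph{Achievability.} Let $n=N$ and $1\le\mu\le k-\ell$. Define $c_m$ by
\begin{equation}\label{eq:cm}
\sum_{m\ge0}c_mx^m=\frac1{(1-sx)(1+x)^s}=\frac1{1-\sum_{q\ge2}(q-1)\binom rqx^q},
\end{equation}
with $c_m=0$ for $m<0$. The last expression shows that each $c_m$ is a nonnegative integer. Put
\[
\lambda(T)=s\,c_{\mu+1-|T|}+\binom k{\mu+1}\mathbf 1\{T=[n]\}.
\]

To check \eqref{eq:hall}, let $\cU$ be a nonempty up-set. It contains $[n]$, so the second term of $\lambda$ contributes $s\binom k{\mu+1}$. For the first term, group the sets $T$ according to $T_0=T\setminus\cP$. If $T_0\notin\cU$, every member of the group that lies in $\cU$ meets $\cP$, so the contribution is nonnegative. If $T_0\in\cU$, the whole group lies in $\cU$, and by \eqref{eq:cm} it contributes
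\[
s\sum_{q=0}^r(q-1)\binom rq c_{\mu+1-|T_0|-q}=-s\,\mathbf 1\{|T_0|=\mu+1\}.
\]
There are $\binom k{\mu+1}$ sets $T_0$ of that size. So \eqref{eq:hall} holds, with equality when $\cU$ consists of all subsets.

The sums in Lemma~\ref{lem:code} are coefficients of \eqref{eq:cm} multiplied by powers of $1+x$. They give
\[
\alpha=sA^k_\mu+\binom k{\mu+1}=A^k_{\mu+1},\qquad \alpha-\beta=sA^{k-1}_\mu,
\]
and, by \eqref{eq:ident},
\[
M^{(s)}\ge s(N-\ell)A^{k-\ell}_\mu-sA^{k-\ell+1}_{\mu+1}=sF^{k-\ell}_\mu .
\]
A maximizing $\mu$ attains \eqref{eq:exact} at the stated bandwidth.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:nonlinear}]
(a) Let $\varepsilon=(rb-1)\alpha$ and $\cE_d=[\ell_2]$. Fix an $r$-set $\cP\subseteq[N]\setminus\cE_d$, and let $h_j$ be the average of $H(W_p\mid S_p^{[j]})$ over $p\in\cP$. For $0\le j<\ell_2$, put $m=j+1$ and $\cA=[N]\setminus(\cP\cup\{m\})$. Then $|\cA|=k-1$ and $[j]\subseteq\cA$.

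Let $i\in\cP$. The variable $W_i$ is independent of $W_{\cA}$. The pair $(W_{\cA},S_{\cP}^m)$ determines $W_m$, and hence all of $W$. Therefore
\begin{equation}\label{eq:robust}
H(W_i\mid S_i^{[j]})=H(W_i\mid S_i^{[j]},W_{\cA})
\le\sum_{e\in[j]}H(S_{\cP}^e\mid S_i^e,W_{\cA})+\sum_{p\in\cP}H(S_p^m\mid S_p^{[j]}).
\end{equation}
The last sum equals $r(h_j-h_{j+1})$.

For $e\in[j]$, put $Z=(S_i^e,W_{\cA\setminus\{e\}})$ and $\cQ=(\cP\setminus\{i\})\cup\{m\}$. The variable $W_e$ is independent of $Z$ and is a function of $(Z,S_{\cQ}^e)$. So the $e$th term of the first sum is at most
\[
H(S_{\cQ}^e\mid Z,W_e)=H(S_{\cQ}^e\mid Z)-\alpha\le\varepsilon .
\]
Averaging \eqref{eq:robust} over $i$ gives $h_{j+1}\le(1-1/r)h_j+j\varepsilon/r$. Since $h_0=\alpha$,
\[
h_{\ell_2}\le(1-1/r)^{\ell_2}\alpha+(\ell_2-1)\varepsilon .
\]
Average this over $\cP$, and average \eqref{eq:basic} over $\cR\subseteq[N]\setminus\cE_d$, to obtain (a).

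(b) The case $j=0$ above applies to any repaired node, and gives $\alpha_1\le s\alpha/r$. By \eqref{eq:basic}, $M^{(s)}\le(k-\ell)\alpha_{\ell_2}$. We may assume that $\alpha_{\ell_2}>0$. Each node is a function of the others, so $R_j\ge\alpha_j>0$ for $j\le\ell_2$.

Fix $1\le j<\ell_2$. Put $\nu=N-j$ and $t=\nu\alpha_j/R_j\in[1,\nu]$, and choose an integer $p\in[1,\nu-1]$ with $p\le t\le p+1$. Apply Fact~\ref{fact:all} given each value of $S^{\cE}$, and average. Since $(t-p)(t-p-1)\le0$, we get
\[
\nu(\nu-1)\beta_j\ge\bigl(2pt-p(p+1)\bigr)R_j\ge t(t-1)R_j .
\]
Together with \eqref{eq:step}, this shows that, entry by entry,
\[
(R_{j+1},\alpha_{j+1})\le\frac\nu{\nu-1}\left(1-\frac{\alpha_j}{R_j}\right)(R_j,\alpha_j).
\]
Let $g_m(R,a)=\max\{x(1-x/R)^m:0\le x\le\min(a,R)\}$. This function is homogeneous of degree one and nondecreasing in both arguments. For $a\le R$ it satisfies $(1-a/R)\,g_m(R,a)\le g_{m+1}(R,a)$. Hence
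\[
g_m(R_{j+1},\alpha_{j+1})\le\frac{N-j}{N-j-1}\,g_{m+1}(R_j,\alpha_j).
\]
Starting from $\alpha_{\ell_2}=g_0(R_{\ell_2},\alpha_{\ell_2})$, we arrive at
\[
\alpha_{\ell_2}\le\frac d{N-\ell_2}\,g_{\ell_2-1}(s\alpha,s\alpha/r)=\frac d{N-\ell_2}\,\psi^*\alpha .
\]
Finally, $(k-\ell)d\le(k-\ell_1-1)(N-\ell_2)$, because the difference is $(\ell_2-1)(r+\ell_1)$. This proves (b).

(c) The averages $\beta_j$ are nonincreasing in $j$, so \eqref{eq:step} gives $\alpha_j\ge\alpha_\ell+(\ell-j)\beta_\ell$ and
\begin{equation}\label{eq:c1}
s\alpha\ge R_\ell+\sum_{j=1}^{\ell-1}\alpha_j\ge d\alpha_\ell+\binom\ell2\beta_\ell-M_\ell .
\end{equation}
Given $S^{\cE}$ with $|\cE|=\ell$, reveal $\kappa$ further nodes in random order. They determine $W$. On average, the $t$th of them adds at most $\alpha_\ell$ to the entropy. It also adds at most $(\kappa+s-t+1)\beta_\ell$, since the messages to it from earlier nodes are already known. With $\Theta=(\kappa-1)(\kappa+2s)/2$, this gives the cut-set bounds
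\[
M_\ell\le\alpha_\ell+\Theta\beta_\ell,\qquad M_\ell\le(\Theta+\kappa+s)\beta_\ell=F_1^\kappa\beta_\ell .
\]
The hypothesis says that $\binom\ell2\ge d\Theta$. So \eqref{eq:c1} yields
\[
s\alpha\ge\left(d-1+\frac{\binom\ell2-d\Theta}{F_1^\kappa}\right)M_\ell
=\frac{d(\kappa+s)+\binom\ell2-F_1^\kappa}{F_1^\kappa}\,M_\ell .
\]
The last numerator equals $s^2+ks+\binom k2=A_2^k$, and $M^{(s)}\le M_\ell$. The resulting bound is the term $\mu=1$ of \eqref{eq:exact}. Hence \eqref{eq:exact} holds for $C_s^*$, and so does its equality case, since $C_s\le C_s^*$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
For long codes, the exponential decay in \eqref{eq:old} is caused by the minimum repair bandwidth and not by the MDS property. We have determined the secrecy capacity of linear MDS codes to within $r$ nodes at every bandwidth, and exactly when $d=n-1$, $\ell_1=0$ and the bandwidth is large enough.

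Our results do not give the exact finite-length capacity at intermediate bandwidths. They also leave open whether nonlinear codes can exceed the limit $\Psi(b)$ when $\ell_2>r$ and $1/r<b<1-s/\ell_2$. Finally, our codes use generic coefficients and large nodes, and explicit versions with small nodes would be useful.

\end{document}
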